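# On the Price of Being Believed by Every Social Identity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A news source sends one report to receivers who value both accuracy and the status of their group. How inaccurate must the report be if all of them are to believe it? Hebbar and Langbort solved this game for a single binary fact that is independent of the identity of its subject. We allow the state to lie in any finite metric space and to depend on identity in any way.

Consider audiences that are *balanced*, meaning that identity favours no conclusion under the prior, and whose identity concerns span at most $K$ dimensions. Let $\mathcal E_K$ be the least error of a report believed by everyone, in the worst case over such audiences. For every state distribution we prove
$$\tfrac12 S_K\le \mathcal E_K\le C\sum_{k=1}^K \frac{S_k}{k},$$
where $C$ is universal and $S_k$ is the largest variance of a map of the state into $\mathbb R^k$ that is $\frac12$-Hölder with constant one. The number of receivers and the strength of their identities do not enter. This determines $\mathcal E_K$ within a factor $O(\log 2K)$, and that factor can occur. It also yields the optimal universal law $\mathcal E_K\le C\sqrt K\,\mathcal E_1$. For many independent fair binary facts and two mirror-image parties, we locate the level of out-group hostility at which commonly believed news collapses.

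## I. INTRODUCTION

According to Social Identity Theory [1], people draw part of their self-regard from how their group compares with others. Economists have built this motive into utility functions [2], and psychologists have used it to explain belief in false news [3]. A reader may reject an accurate story because accepting it would lower the standing of their side.

Hebbar and Langbort [4] turned this observation into a game over an information channel. A sender commits to a reporting strategy, as in Bayesian persuasion [5], and seeks the most accurate message that receivers of all identities believe. They found that the quality of information falls as identity gains weight, and can fall to that of a coin toss.

Their state is one bit, independent of the identity of the source. A news report usually carries many facts, and those facts reveal who is on which side. This creates a new obstacle. Even readers with no prior leaning will reject a truthful report once it tells them whom their verdicts would help. We ask how much accuracy this obstacle can cost.

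We answer the question, up to a logarithmic factor, for every finite source. The worst-case cost is governed by the *dimension* of the audience's identity concerns and by a sequence $S_1,S_2,\dots$ that depends only on the law and geometry of the state. The mathematical core is a bound on how far a random state must be moved to hold $K$ arbitrary posterior expectations *exactly* at their prior values.

Three lines of earlier work are close to ours. The first concerns signals that conceal an attribute. Strack and Yang [6] characterize signals that are independent of a protected variable, and Xu and Zhao [7] treat constraints on its posterior mean. For $n$ independent facts, Marton's transportation inequality [8] hides a variable of entropy $h$ at the cost of $O(\sqrt{nh})$ errors. We assume neither independence nor a bound on entropy.

The second is localization, which splits a measure into small pieces while preserving given integrals. Bisection achieves this in convex and spherical settings [9], [10]. Klartag [11] did it for one integral on Riemannian manifolds and proposed an extension to several, but Ciosmak [12] showed that the mass balance needed for that extension can fail. Without geometric structure, repeating a one-constraint construction gives a cost linear in $K$. Theorem III.2 is a localization theorem with $K$ constraints that holds in every finite metric probability space and is nearly tight in each one.

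The third is metric embedding. Theorem III.2 contains Naor's average John theorem [13], for finitely supported measures, as the case of linear constraints on a normed space. Our square-root law combines Theorem III.2 with a form of the Arora–Rao–Vazirani structure theorem [14], [15].

Section II sets up the model. Section III reduces the game to a transport problem and states the main theorem. Section IV draws its consequences, and Section V returns to the politicians of [4]. All proofs are in the appendices.

## II. THE MODEL

The source is a pair $(X,\theta)$ of finitely valued random variables with a commonly known joint law. The *state* $X$ lies in a finite metric space $(M,d)$ with at least two points, and its law $\mu$ has full support. The *type* $\theta$ records the identities involved and may depend on $X$ in any way.

The sender commits to an *encoder*, a randomized map from $(X,\theta)$ to a public message $Y\in M$. Each receiver sees only $Y$ and forms an estimate $\hat X\in M$.

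As a running example, let $X\in\{0,1\}^n$ record which of $n$ charges against $K$ politicians are true. Let $d$ count wrong verdicts, and let $\theta$ list the politicians' parties.

Throughout, $|\cdot|$ is the Euclidean norm and $\operatorname{Var}u=\mathbf E|u-\mathbf Eu|^2$. The letters $C$ and $c$ denote positive universal constants that may change from line to line.

### A. Receiver Utility

An *audience* is any set of receiver types. Type $i$ has utility
$$U_i(x,\hat x,\theta)=-\lambda_a^i\,d(x,\hat x)+\lambda_s^i\,u_i^s(\hat x,\theta),$$
with accuracy weight $\lambda_a^i>0$, identity weight $\lambda_s^i\ge0$ and an arbitrary identity utility $u_i^s$.

Two features of an audience will matter. The *prejudice* of type $i$ is its identity-driven preference among estimates before any news arrives:
$$\beta_i(y)=(\lambda_s^i/\lambda_a^i)\,\mathbf E\,u_i^s(y,\theta).$$
The *identity dimension* is the dimension of the space of random variables
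$$\mathcal V=\operatorname{span}\{u_i^s(y,\theta)-\mathbf E\,u_i^s(y,\theta):\ i\text{ in the audience},\ y\in M\}.$$
It equals one in [4]. It is at most $K$ in the running example if identity utility is additive over politicians.

### B. Sender Utility

An encoder is *trusted* if $\hat X=Y$ is a best response for every type after every message of positive probability. The sender minimizes the *error* $\mathbf E\,d(X,Y)$ over trusted encoders. In the binary model of [4], the quality of information is $Q=4(1-\text{error})$.

## III. THE GAME OVER THE CHANNEL

### A. Receiver Best Response

Call a signal $Z$ *neutral* if $\mathbf E[v\mid Z]=0$ for all $v\in\mathcal V$. After a neutral signal, type $i$ chooses $y$ to minimize
$$\mathbf E[d(X,y)\mid Z]-\beta_i(y).\tag{1}$$
Identity then acts only through prejudice. We restrict prejudice as follows.

**Assumption III.1.** There is $\gamma\in(0,1]$ such that $|\beta_i(y)-\beta_i(y')|\le(1-\gamma)\,d(y,y')$ for all $i,y,y'$.

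This says that a receiver who learned the state, but kept their prior about $\theta$, would accept the truth with some margin. The audience is *balanced* if the assumption holds with $\gamma=1$, that is, if each $\beta_i$ is constant. Balance places no limit on $\lambda_s^i$. Section V shows that some restriction on prejudice is necessary.

### B. Sender Strategy

Fix $(M,d,\mu)$ and an integer $K\ge1$. The *price of trust* $\mathcal E_K$ is the supremum of the least error of a trusted encoder. The supremum runs over all joint laws of $(X,\theta)$ with $X\sim\mu$ and all balanced audiences of identity dimension at most $K$.

Say that a coupling $(X,X')$, with both marginals $\mu$, *freezes* $b:M\to\mathbb R^K$ if $\mathbf E[b(X')\mid X]=\mathbf E\,b(X)$. The independent coupling always does. Finding the cheapest such coupling is a linear program, and we set
$$D_K=\sup_{b:M\to\mathbb R^K}\ \min\{\mathbf E\,d(X,X'):\ (X,X')\text{ freezes }b\}.$$

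**Proposition III.1.** Let an audience have identity dimension at most $K$ and satisfy Assumption III.1.

(a) There is an encoder under which every best response of every type satisfies $\mathbf E\,d(X,\hat X)\le\frac{2-\gamma}{\gamma}D_K$.

(b) If the prejudices $\beta_i$ differ only by additive constants, there is a trusted encoder with error at most $\frac{2-\gamma}{\gamma}D_K$.

Moreover, $\frac12D_K\le\mathcal E_K\le D_K$, and audiences of two types suffice for the lower bound.

The encoder in (a) depends only on the law of the source and on $\mathcal V$. For balanced audiences, so does the encoder in (b). In these cases the sender need not estimate the receivers' weights, as the sender in [4] must.

### C. Equilibrium Error

The *spread profile* of the state is the sequence
$$S_k=\sup\big\{\operatorname{Var}u(X):\ u:M\to\mathbb R^k,\ |u(x)-u(y)|^2\le d(x,y)\ \text{for all }x,y\big\}.$$
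It makes no reference to identities or messages. Our main result is the following.

**Theorem III.2.** There is a universal constant $C$ such that, for every finite metric probability space and every $K\ge1$,
$$S_K\le D_K\le C\sum_{k=1}^K\frac{S_k}{k}.$$
Hence the price of trust for balanced audiences satisfies $\frac12S_K\le\mathcal E_K\le C\sum_{k\le K}S_k/k$.

The proof is in Appendix II. Its starting point is that the standard deviation of a $k$-dimensional statistic can be halved at cost $O(S_k)$. Repeated halving never gives exact neutrality, and halving in dimension $K$ at every scale is too expensive. We choose a Euclidean structure in which, $j$ dyadic scales above or below the unit scale, only about $K2^{-cj}$ directions need attention. At large scales a random projection finds these directions. At small scales all other directions are cancelled exactly.

## IV. ANALYTICAL RESULTS

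We first record how closely the two bounds agree.

**Corollary IV.1.** For every finite source,
$$\tfrac12S_K\le\mathcal E_K\le C\log(2K)\,S_K.$$
Each side is attained, up to a constant, for arbitrarily large $K$. If $S_k\le A(k/K)^\alpha S_K$ for all $k\le K$, where $0<\alpha\le1$, then $\mathcal E_K\le (CA/\alpha)S_K$.

For some sources, additional identities are therefore very cheap.

**Corollary IV.2.** Let $(X_0,X_1)$ be one step of a stationary reversible Markov chain on $M$ with law $\mu$ and spectral gap $\Lambda>0$. Then
$$\mathcal E_K\le C\log(2K)\,\mathbf E\,d(X_0,X_1)/\Lambda.$$

For no source does the price grow faster than $\sqrt K$. Let
$$\sigma=\sup\{\mathbf E|f(X)-\mathbf Ef(X)|:\ f:M\to\mathbb R\text{ is 1-Lipschitz}\}.$$

**Theorem IV.3 (square-root law).** For every finite source and every $K\ge1$, the price of trust for balanced audiences satisfies
$$\mathcal E_K\le D_K\le C\sqrt K\,\sigma\le 2C\sqrt K\,\mathcal E_1.$$
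The order $\sqrt K$ is optimal: for $n$ independent fair bits with the Hamming metric, $c\sqrt{nK}\le\mathcal E_K\le C\sqrt{nK}$ whenever $K\le n$.

Only the mean absolute deviation of Lipschitz functions enters. No tail bound or curvature condition is needed.

To see the connection with [13], let $M$ lie in a $K$-dimensional normed space. Freezing $b(x)=x$ costs at least $\mathbf E\|X-\mathbf EX\|$, by Jensen's inequality. Theorem III.2 then gives $\mathbf E\|X-\mathbf EX\|\le C\log(2K)S_K$, which is the average John theorem. In Theorem III.2 the metric is arbitrary, and $b$ need have no regularity with respect to it.

## V. APPLYING THE MODEL

Return to the running example, with $K\le n$ and with the charges given by independent fair bits. Each politician belongs to party $A$ or $B$ with probability $\frac12$, but the parties may depend arbitrarily on the charges and on each other.

There is one receiver type for each party. On each charge it has the identity utility of [4]: it loses $\Delta_I$ by convicting a member of its own party and $\Delta_O$ by acquitting an opponent. Both types have the same parameters $\lambda_a$, $\lambda_s$ and $\Delta_O\ge\Delta_I\ge0$. Put
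$$\gamma=1-\frac{\lambda_s(\Delta_O-\Delta_I)}{2\lambda_a}.$$

**Corollary V.1.** In this setting:

(a) If $\gamma<0$, every trusted encoder has error $n/2$.

(b) If $\gamma>0$, some trusted encoder has error at most $C\sqrt{nK}/\gamma$.

(c) If $\Delta_O=\Delta_I=\Delta$ and $\lambda_s\Delta\ge2\lambda_a$, there is an assignment of charges and parties for which every trusted encoder has error at least $\sqrt{nK}/450$.

When $n\gg K$, net hostility thus separates two regimes. Above the threshold, commonly believed news carries no information. At any fixed margin below it, the fraction of false statements tends to zero, however large $\Delta_I$ and $\Delta_O$ are.

Since $\theta$ has only $K$ bits here, part (b) can also be derived from [8]. Theorem IV.3 gives the same bound when parties are replaced by $K$ real partisan scores of unbounded entropy. It also covers dependent charges, with $\sigma$ in place of $\sqrt n$.

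## VI. CONCLUSIONS AND FUTURE WORKS

For balanced audiences, the worst-case price of being believed by everyone is determined, within a logarithmic factor, by the spread profile of the state. It grows at most as the square root of the identity dimension.

Several questions remain open. We have not optimized the constants. Our encoder solves a linear program with $|M|^2$ variables, which is too large when there are many facts. Our lower bounds concern the worst audience of a given dimension, and a particular audience may be easier to satisfy. Finally, when prejudices differ across types, Proposition III.1(a) makes every receiver accurate but does not make them agree.

## APPENDIX I. THE REDUCTION AND BASIC FACTS

### A. Proof of Proposition III.1

Let the coordinates of $V=V(\theta)\in\mathbb R^K$ span $\mathcal V$, and put $b(x)=\mathbf E[V\mid X=x]$. There is a coupling $(Z,X)$ with $\mathbf E[b(X)\mid Z]=0$ and $\mathbf E\,d(X,Z)\le D_K$. Generate $Z$ from $X$, conditionally independently of $\theta$. Then $Z$ is neutral.

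If $y$ minimizes (1), comparison with the estimate $Z$ gives
$$\mathbf E[d(X,y)\mid Z]\le\mathbf E[d(X,Z)\mid Z]+(1-\gamma)d(y,Z).$$
Since $d(y,Z)\le\mathbf E[d(X,y)+d(X,Z)\mid Z]$, part (a) follows.

In (b), all types share a minimizer $y(Z)$. Send $Y=y(Z)$. An estimate that is optimal for each value of $Z$ in a set remains optimal conditional on that set, so this encoder is trusted. Taking $\gamma=1$ gives $\mathcal E_K\le D_K$.

For the lower bound, fix $b:M\to\mathbb R^K$ with mean zero. Take $\theta=b(X)$ and two types with $\lambda_a=1$, a common weight $\lambda_s$, and $u^s_\pm(y,\theta)=\pm\langle b(y),\theta\rangle$. This audience is balanced and has dimension at most $K$.

Consider a trusted encoder with error at most $\mathcal E_K$. For a message $y$, put $m=\mathbf E[b(X)\mid Y=y]$. Trust by both types gives
$$|\langle b(y')-b(y),m\rangle|\le \operatorname{diam}(M)/\lambda_s\qquad\text{for all }y'.$$
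Average over $y'$ under the posterior and under the prior, and subtract. This gives $|m|^2\le2\operatorname{diam}(M)/\lambda_s$.

Let $\lambda_s\to\infty$ and pass to a convergent subsequence of laws of $(X,Y)$. The limit has $\mathbf E[b(X)\mid Y]=0$ and error at most $\mathcal E_K$. Let $X'$ be a conditionally independent copy of $X$ given $Y$. Then $(X,X')$ freezes $b$ and $\mathbf E\,d(X,X')\le2\mathcal E_K$. ∎

### B. The Dual Problem

A *$K$-program* consists of a compact convex set $P\subset\mathbb R^K$ with nonempty interior and a function $G:M\times P\to\mathbb R$. We require $G(x,w)$ to be 1-Lipschitz in $x$, and continuous and convex in $w$.

A *plan* is a map $z:M\to P$. Its *cost* is $J(z)=\mathbf E\,G(X,z(X))$, and we write $\mathbf Ez$ for $\mathbf Ez(X)$. The constant plan $w$ costs $\bar G(w)=\mathbf E\,G(X,w)$. The *gap* of the program is $\min\bar G-\min J$.

We often *average* a plan along a coupling $(X,X')$ with marginals $\mu$, by setting $z'(x)=\mathbf E[z(X')\mid X=x]$. Convexity and the Lipschitz property give
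$$J(z')\le \mathbf E\,G(X,z(X'))\le J(z)+\mathbf E\,d(X,X').\tag{2}$$

The gap is the value of perfect information in a stochastic program, and the next lemma is in the spirit of the duality of Rockafellar and Wets [16].

**Lemma A.1.** In every $K$-program, $\bar G(\mathbf Ez)\le J(z)+D_K$ for every plan $z$. The supremum of the gap over all $K$-programs equals $D_K$.

*Proof.* The first claim is (2) for a cheapest coupling that freezes $z$. It shows that every gap is at most $D_K$.

Conversely, let $b$ have mean zero. By linear programming duality, the least cost of freezing $b$ equals $\mathbf E\alpha(X)+\mathbf E\varphi(X)$ for some functions $\alpha,\varphi$ and vectors $w_x$ that satisfy
$$\alpha(x)+\varphi(y)+\langle w_x,b(y)\rangle\le d(x,y)\qquad\text{for all }x,y.$$
Let $P$ be a ball containing all $w_x$, and set
$$G(x,w)=\max_y\,[\varphi(y)+\langle w,b(y)\rangle-d(x,y)].$$
This is a $K$-program. Taking $y=x$ shows $\bar G\ge\mathbf E\varphi$, while $G(x,w_x)\le-\alpha(x)$. So the gap is at least $\mathbf E\alpha+\mathbf E\varphi$. ∎

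Write $\Sigma=\sum_{k\le K}S_k/k$, and put $S(t)=S_{\lceil t\rceil}$ for real $t>0$.

**Lemma A.2.**

(a) $S_k$ is positive and nondecreasing, and $S_k/k$ is nonincreasing. In particular $S_K\le\Sigma$.

(b) $S_K\le D_K$, and $\sigma\le D_1\le8S_1$.

(c) If $f$ is 1-Lipschitz and $\mathbf P(f(X)\le0)\ge\frac12$, then $\mathbf Ef(X)\le\sigma$.

(d) For fixed $\alpha,A>0$, we have $\sum_{0\le j\le A\log(2K)}S(K2^{-\alpha j})\le C_{\alpha,A}\Sigma$.

*Proof.* (a) The first two claims are immediate. For the third, keep the coordinates of $u$ with the largest variances.

(b) If $(X,X')$ freezes $u$, then $u(X)-\mathbf Eu=\mathbf E[u(X)-u(X')\mid X]$. Jensen's inequality gives $S_K\le D_K$ and $\sigma\le D_1$.

Now take a 1-program. Let $z(x)$ minimize $G(x,\cdot)$ and let $w_0$ be a median of $z(X)$. The function
$$f(x)=\tfrac12\Big(\min_{w\ge w_0}G(x,w)-\min_{w\le w_0}G(x,w)\Big)$$
is 1-Lipschitz and has median zero. By convexity, $G(x,w_0)-\min_wG(x,w)=2|f(x)|$. So the gap is at most $2\mathbf E|f|$.

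The function $u=\operatorname{sign}(f)\sqrt{|f|/2}$ satisfies $|u(x)-u(y)|^2\le d(x,y)$. It has median zero, so Cauchy–Schwarz gives $(\mathbf Eu)^2\le\frac12\mathbf Eu^2$. Hence $S_1\ge\frac14\mathbf E|f|$, and Lemma A.1 gives $D_1\le8S_1$.

(c) We have $\frac12\mathbf Ef\le\mathbf E(\mathbf Ef-f)_+\le\sigma/2$.

(d) For $1\le t\le K$ and $n=\lceil t\rceil$, part (a) gives $S(t)\le2\sum_{n/2\le k\le n}S_k/k$. A given $k$ occurs here only if $k/2\le t\le2k$, and so for at most $1+2/\alpha$ values of $j$. The terms with $K2^{-\alpha j}<1$ equal $S_1$, and $S_1\log(K+1)\le\Sigma$. ∎

## APPENDIX II. PROOF OF THEOREM III.2

The lower bound is Lemma A.2(b). It remains to prove $D_K\le C\Sigma$.

### A. Tools

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^K$, and let $g$ be a standard Gaussian vector independent of $X$. We write $\|\cdot\|_2$ for the $L^2$ norm with respect to $g$. The Gaussian width of a bounded nonempty set $T$ is $\ell(T)=\mathbf E\sup_{v\in T}\langle g,v\rangle$. Let $N(T,T')$ be the least number of translates of $T'$ that cover $T$. We use three known results.

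**(T1) Pisier's regular ellipsoids** [18, Ch. 7]. There is a universal $c_1\ge1$ such that every origin-symmetric convex body in $\mathbb R^K$ has an invertible linear image $T$ with
$$\max\{N(T,t\mathbb B),\,N(\mathbb B,tT)\}\le e^{c_1K/t}\qquad\text{for all }t\ge1.$$

**(T2) Matrix deviation** [19, Thm. 9.1.1]. Let $\Gamma$ be a $k\times K$ matrix with independent $\mathcal N(0,1/k)$ entries, and let $\emptyset\ne T\subset r\mathbb B$. Then
$$\mathbf E\sup_{v\in T}\big||\Gamma v|-|v|\big|\le C(\ell(T)+r)/\sqrt k.$$
The reference states this with $\mathbf E\sup_T|\langle g,v\rangle|$, which is at most $2\ell(T)+r$. We use it in the manner of Milman's low $M^*$ estimate and Gordon's escape theorem [20].

**(T3) Gaussian inequalities.** For Lipschitz $F$, the Poincaré inequality gives $\operatorname{Var}F(g)\le\mathbf E|\nabla F(g)|^2$. For closed $E$, Talagrand's transportation inequality [21] gives $\mathbf E\operatorname{dist}(g,E)^2\le2\log(1/\mathbf P(g\in E))$.

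### B. Shrinking a Plan

Given a $K$-program, let $\psi(\rho)$ be the least cost of a plan whose values lie in some ball of radius $\rho$. The minimum exists by compactness, and $\psi(0)=\min\bar G$. We have
$$\mathbf E|z(X)-a|\le\rho\quad\Longrightarrow\quad\psi(\rho)\le J(z)+D_1.\tag{3}$$
To see this, average $z$ along a cheapest coupling that freezes the scalar $|z-a|$. The new plan satisfies $|z'(x)-a|\le\rho$ for every $x$, and (2) bounds its cost.

The spread profile enters through the stability of regularized minimizers, an idea familiar from learning theory [17].

**Lemma A.3.** Let $Q\subset P$ be nonempty, compact and convex. Let $\Phi:\mathbb R^K\to\mathbb R^k$ be affine and let $\omega>0$. If $w(x)$ minimizes $G(x,\cdot)+\omega|\Phi(\cdot)|^2$ over $Q$, then $\operatorname{Var}\Phi(w(X))\le S_k/\omega$.

*Proof.* Write $v(x)=\Phi(w(x))$. Optimality and convexity give
$$G(x,w(y))+\omega|v(y)|^2\ge G(x,w(x))+\omega|v(x)|^2+\omega|v(x)-v(y)|^2.$$
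Add the same inequality with $x$ and $y$ exchanged, and use the Lipschitz property of $G$. This yields $\omega|v(x)-v(y)|^2\le d(x,y)$. ∎

**Lemma A.4.** Suppose a plan $z$ takes values in an affine subspace of dimension at most $k$, and $\operatorname{Var}z(X)\le R^2$ with $R>0$. Then, for every integer $n\ge0$,
$$\psi(2^{-n}R)\le J(z)+4nS_k+D_1,\qquad \psi(0)\le J(z)+kD_1.$$

*Proof.* Apply Lemma A.3 with $Q$ the intersection of $P$ and the subspace, $\Phi(w)$ the vector of orthonormal coordinates of $w-\mathbf Ez$ along the subspace, and $\omega=4S_k/R^2$. The new plan has variance at most $R^2/4$. By comparison with $z$, it costs at most $J(z)+4S_k$. Repeat $n$ times and use (3).

For the second claim, freeze the coordinates one at a time using (2). Averaging leaves constant coordinates constant. ∎

### C. Choice of Coordinates

Put $s=D_K>0$. Suppose, for a contradiction, that
$$s\ge C_*\Sigma,\tag{4}$$
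where $C_*$ is a large universal constant. No other constant below depends on $C_*$.

Take any $K$-program and replace $G$ by $\frac12(G(x,w)-\min_{w'}G(x,w'))$. The result is a $K$-program with $G\ge0$ and $\min_wG(x,w)=0$ for every $x$. The original gap is $2\psi(0)$. We will show that
$$\psi(0)\le s/4.\tag{5}$$
Lemma A.1 then gives $D_K\le D_K/2$, the desired contradiction.

Define
$$L=\{w\in P:\ \bar G(w)\le4s\}.$$
Since $\min\bar G\le s$, this compact convex set has nonempty interior. By Lemma A.1,
$$J(z)\le3s\quad\Longrightarrow\quad \mathbf Ez\in L.\tag{6}$$
Linear changes of the variable $w$ preserve programs and their gaps. We may therefore assume that (T1) holds with $T=L-L$, and we define $\psi$ in these coordinates. A translate of $L$ lies in $L-L$, so $N(L,t\mathbb B)\le e^{c_1K/t}$ for $t\ge1$. At $t=2c_1K$ this bound is less than $2$, so $\operatorname{diam}L\le4c_1K$.

**Lemma A.5.** $\psi(4c_1K^2)\le D_1$.

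*Proof.* Let $z(x)$ minimize $G(x,\cdot)$, so that $J(z)=0$. Fix a coordinate $j$, and let $a_j$ be a median of $z_j(X)$. The sets $M_\pm=\{x:\pm(z_j(x)-a_j)\ge0\}$ have measure at least $\frac12$.

Let $z^\pm(x)$ be the value of $z$ at a point of $M_\pm$ nearest to $x$. By Lemma A.2,
$$J(z^\pm)\le\mathbf E\,d(X,M_\pm)\le\sigma\le s.$$
Thus both plans have their means in $L$. Also $z_j^+-z_j^-\ge|z_j-a_j|$ pointwise, so $\mathbf E|z_j-a_j|\le\operatorname{diam}L$. Sum over $j$ and apply (3). ∎

### D. Large Scales

**Lemma A.6.** Assume (4). If $\rho\ge1$ and $\psi(\rho)\le s$, then
$$\psi(\rho/2)\le\psi(\rho)+C\,S(K\rho^{-2/3}).$$

*Proof.* Let $z$ attain $\psi(\rho)$. After a translation, its values lie in $Q=P\cap\rho\mathbb B$. Put $W=L\cap\rho\mathbb B$ and
$$Q_x=\{w\in Q:\ G(x,w)\le G(x,z(x))+2s\}.$$
By (6), any plan that selects a point of $Q_x$ for each $x$ has its mean in $W$. Selecting maximizers of $\langle g,\cdot\rangle$ shows that $\mathbf E\,\ell(Q_X)\le\ell(W)$.

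The set $W$ is covered by at most $e^{c_1K/t}$ balls of radius $2t$ centred in $W$. The standard bound on a Gaussian maximum, with $t=\rho^{2/3}$, gives
$$\ell(W)\le2t\sqrt K+\rho\sqrt{2c_1K/t}\le C\sqrt K\rho^{2/3}.$$

Let $k=C_2\lceil K\rho^{-2/3}\rceil$, where $C_2$ is a large universal integer. For $\Gamma$ as in (T2), put
$$\varepsilon_x=\sup_{v\in Q_x-W}\big||\Gamma v|-|v|\big|.$$
The set $Q_x-W$ lies in $2\rho\mathbb B$ and has width $\ell(Q_x)+\ell(W)$. So (T2) gives $\mathbf E_\Gamma\mathbf E_X\,\varepsilon_X\le\rho/24$ when $C_2$ is large. Also $\mathbf E_\Gamma\mathbf E_X|\Gamma z(X)|^2\le\rho^2$. By Markov's inequality we can fix $\Gamma$ so that
$$\mathbf E\,\varepsilon_X\le\rho/8,\qquad \mathbf E|\Gamma z(X)|^2\le3\rho^2.$$

Apply Lemma A.3 on $Q$ with $\Phi=\Gamma$ and $\omega=16S_k/\rho^2$. The resulting plan $w$ satisfies
$$\mathbf E|\Gamma(w(X)-\mathbf Ew)|\le\rho/4,\qquad G(x,w(x))\le G(x,z(x))+\omega|\Gamma z(x)|^2.$$
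The last term has mean at most $48S_k\le48C_2\Sigma\le s/8$, by (4). It follows that $\mathbf Ew\in W$, and that $w(X)\in Q_X$ with probability at least $15/16$. Therefore
$$\mathbf E|w(X)-\mathbf Ew|\le\frac\rho4+\frac\rho8+\frac{2\rho}{16}=\frac\rho2.$$
By (3), $\psi(\rho/2)\le\psi(\rho)+48S_k+D_1$. Finally, $S_k\le C_2S(K\rho^{-2/3})$ and $D_1\le8S_1$. ∎

Start from Lemma A.5 and apply Lemma A.6 at $\rho=2^j$ for $j=\lceil\log_2(4c_1K^2)\rceil,\dots,1$. By Lemma A.2(d), the accumulated cost is at most $C\Sigma$. By (4) this is at most $s$, so the hypothesis of Lemma A.6 holds at every step. We obtain
$$\psi(1)\le C\Sigma.\tag{7}$$

### E. Small Scales

For $0<\eta\le\frac12$, define
$$t=\frac{6c_1}{\eta^2},\qquad \kappa=\sqrt{1+\eta^2K},\qquad \tau=\frac{\eta}{16t^3\sqrt K},\qquad \rho(\eta)=\frac{\eta^3}{16t^3}.$$
Then $\rho(\eta)$ is a universal multiple of $\eta^9$, and $\rho(\eta)\le\min\{1,\eta\tau\kappa\}$.

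We first place an approximately Gaussian vector inside $L$. This needs an argument because (T1) controls $L-L$, and $L$ need not be symmetric.

**Lemma A.7.** There are a point $o$ and a Borel map $\xi:\mathbb R^K\to L$ such that $|\xi-o|\le2t$ everywhere and
$$\|\xi(g)-o-\tau g\|_2\le2\tau\kappa.$$

*Proof.* Write $L$ as a union of at most $e^{c_1K/t}$ sets $L_i$, each the intersection of $L$ with a ball of radius $t$. Cover $\mathbb B$ by at most $e^{c_1K/t}$ translates of $t(L-L)$. Since $\mathbf P(|g|\le2\sqrt K)\ge\frac34$, some set of the form
$$E=2\sqrt K\,\big(y+t(L_i-L_j)\big)$$
has Gaussian measure at least $\frac34e^{-3c_1K/t}$. By (T3), $\|\operatorname{dist}(g,E)\|_2\le\kappa$. Hence there are Borel maps $\xi_1$ into $L_i$ and $\xi_2$ into $L_j$ with
$$g=2\sqrt K\,\big(y+t(\xi_1(g)-\xi_2(g))\big)+r(g),\qquad\|r\|_2\le\kappa.$$

Put $\zeta(g)=\frac12(\xi_1(g)+\xi_2(-g))$ and $o=\mathbf E\zeta(g)$. The values of $\zeta$ lie in $L$ and in a single ball of radius $t$.

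Let $\Pi$ be the orthogonal projection in Gaussian $L^2$ onto the linear maps, which form the Hermite component of degree one. Replacing $g$ by $-g$ changes the sign of this component, so
$$\Pi\zeta=\tfrac12\Pi(\xi_1-\xi_2)=\frac{g-\Pi r}{4t\sqrt K}.$$

Let $\epsilon=\eta/(4t^2)$, so that $\tau=\epsilon/(4t\sqrt K)$. With $g'$ an independent standard Gaussian vector, define
$$\xi(g)=\mathbf E_{g'}\,\zeta\big(\epsilon g+\sqrt{1-\epsilon^2}\,g'\big).$$
By convexity, $\xi\in L$ and $|\xi-o|\le2t$. This smoothing multiplies the Hermite component of degree $m$ by $\epsilon^m$. Since $\|\zeta-o\|_2\le t$,
$$\|\xi-o-\tau g\|_2\le\tau\kappa+\epsilon^2t=\tau\kappa+\tau\eta\sqrt K\le2\tau\kappa.\qquad∎$$

**Lemma A.8.** For $0<\eta\le\frac12$,
$$\psi(\rho(\eta^2))\le\psi(\rho(\eta))+16\eta s+C\log(1/\eta)\,S(\eta^2K).\tag{8}$$
If also $\eta^2K\le1$, then
$$\psi(0)\le\psi(\rho(\eta))+16\eta s+CS_1.\tag{9}$$

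*Proof.* *Step 1: a set of cheap corrections for each state.* Put $q(x)=\mathbf E_g\,G(x,\xi(g))$. This function is 1-Lipschitz, and $\mathbf Eq(X)\le4s$ because $\xi\in L$. Define the compact convex set
$$V_x=\{v:\ o+v\in P,\ |v|\le2t,\ G(x,o+v)\le4q(x)\}.$$
By Markov's inequality, each of the events $\xi(g)-o\in V_x$ and $|\xi(g)-o-\tau g|\le4\tau\kappa$ has probability at least $\frac34$. So $V_x$ is nonempty, and $\operatorname{dist}(g,V_x/\tau)$ has a median at most $4\kappa$. Its variance is at most one by (T3). Hence
$$\mathbf E\operatorname{dist}(g,V_x/\tau)\le5\kappa.$$

*Step 2: the corrections reach all but a few directions.* Let $T_x$ be the set of unit vectors $e$ with $\max_{v\in V_x}\langle e,v\rangle\le\tau\kappa$. For such $e$ we have $\langle g,e\rangle\le\operatorname{dist}(g,V_x/\tau)+\kappa$. Thus $T_x$ is empty or $\ell(T_x)\le6\kappa$.

Take $k=C_3\lceil\eta^2K\rceil$, with $C_3$ a large universal integer. If $\ker\Gamma$ meets $T_x$, the supremum in (T2) is at least one. For each $x$, this therefore has probability at most $\frac12$. So we can fix $\Gamma$ and a set $M_0$ with $\mu(M_0)\ge\frac12$ such that $\ker\Gamma\cap T_x=\emptyset$ for all $x\in M_0$.

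Let $H=(\ker\Gamma)^\perp$, which has dimension at most $k$. For $x\in M_0$, the support function of $V_x$ exceeds $\tau\kappa$ at every unit vector orthogonal to $H$. By convexity,
$$\tau\kappa\,\mathbb B\subset V_x+H\qquad(x\in M_0).\tag{10}$$

*Step 3: exact cancellation modulo $H$.* Let a ball with centre $a$ attain $\psi(\rho(\eta))$. Let $z(x)$ minimize $G(x,\cdot)$ over its intersection with $P$. Then $f_0(x)=G(x,z(x))$ is 1-Lipschitz and has mean $\psi(\rho(\eta))$.

Since $\rho(\eta)\le\eta\tau\kappa$, (10) provides, for each $x\in M_0$, a vector $v(x)\in V_x$ with
$$(1-\eta)(z(x)-a)+\eta\, v(x)\in H.$$
Put $a'=(1-\eta)a+\eta o$ and $Q=P\cap\big(a'+(H\cap2t\mathbb B)\big)$. For $x\in M_0$, the point $(1-\eta)z(x)+\eta(o+v(x))$ lies in $Q$. By convexity and $G\ge0$, the value of $G(x,\cdot)$ there is at most $f_0(x)+4\eta q(x)$.

Now define $f_1(x)=\min_QG(x,\cdot)$ for all $x\in M$. The function $f_1-f_0-4\eta q$ is 4-Lipschitz and nonpositive on $M_0$. Lemma A.2(c) gives
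$$\mathbf Ef_1(X)\le\psi(\rho(\eta))+16\eta s+4\sigma.$$

The minimizers defining $f_1$ form a plan in $a'+H$ with variance at most $(2t)^2$. Apply Lemma A.4 with
$$n=\lceil\log_2(2t/\rho(\eta^2))\rceil\le C\log(1/\eta).$$
Since $S_k\le C_3S(\eta^2K)$ and $\sigma\le D_1\le8S_1$, this gives (8). If $\eta^2K\le1$, then $k=C_3$, and the second claim of Lemma A.4 gives (9). ∎

### F. Completing the Proof

Let $\eta_i=2^{-2^i}$, so that $\eta_{i+1}=\eta_i^2$. Let $I$ be the least $i\ge3$ with $\eta_i^2K\le1$.

The radius $\rho(\eta_3)$ is a universal constant. So (7) and Lemma A.4 with $k=K$ give $\psi(\rho(\eta_3))\le C\Sigma$.

Apply (8) for $3\le i<I$, and then (9) for $i=I$. For $3\le i<I$ we have $2^{i+1}<\log_2K$, and monotonicity of $S$ gives
$$\log_2(1/\eta_i)\,S(\eta_i^2K)=2^iS(K2^{-2^{i+1}})\le\sum_{2^i<j\le2^{i+1}}S(K2^{-j}).$$
These terms sum to at most $C\Sigma$, by Lemma A.2(d). Also $16\sum_{i\ge3}\eta_i<\frac18$. Therefore
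$$\psi(0)\le s/8+C\Sigma\le s/4$$
when $C_*$ is large enough. This proves (5). Hence (4) is false, and $D_K<C_*\Sigma$. The bounds on $\mathcal E_K$ follow from Proposition III.1. ∎

## APPENDIX III. PROOFS OF THE CONSEQUENCES

### A. Proofs of Corollaries IV.1 and IV.2

Monotonicity gives $\Sigma\le(1+\log K)S_K$. Under the growth hypothesis,
$$\Sigma\le AS_KK^{-\alpha}\sum_{k\le K}k^{\alpha-1}\le AS_K/\alpha.$$

For Corollary IV.2, apply the spectral gap inequality to each coordinate of an admissible $u$:
$$\operatorname{Var}u(X)\le\frac{\mathbf E|u(X_0)-u(X_1)|^2}{2\Lambda}\le\frac{\mathbf E\,d(X_0,X_1)}{2\Lambda}.$$

It remains to show that both sides of Corollary IV.1 are attained. For one fair bit, $S_K=\frac14$ and $\mathcal E_K\le D_K\le\frac12$.

For the other side, take a 3-regular expander on $K$ vertices, with the graph metric and the uniform law. The spectral gap bound gives $S_K\le C$. Let $b(x)\in\mathbb R^K$ be the indicator vector of $x$. A coupling that freezes $b$ makes $X$ and $X'$ independent. Balls of radius $r$ contain at most $3\cdot2^r$ vertices, so $\mathcal E_K\ge\frac12D_K\ge c\log K$. ∎

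### B. Proof of Theorem IV.3

It suffices to show that $S_k\le C\sqrt k\,\sigma$. Indeed, Theorem III.2 then gives $D_K\le C\sqrt K\sigma$, and $\sigma\le D_1\le2\mathcal E_1$. This bound on $S_k$ is a dimension-dependent form of the structure theorem of [14], [15]. We include a direct proof.

Let $u:M\to\mathbb R^k$ have mean zero and satisfy $|u(x)-u(y)|^2\le d(x,y)$. Let $g$ now be standard Gaussian in $\mathbb R^k$. For a parameter $\tau>0$, put
$$f(x,g)=\max_y\,[\tau\langle g,u(y)\rangle-d(x,y)],\qquad F_x(g)=f(x,g)-\mathbf E_Xf(X,g).$$
Since $f$ is 1-Lipschitz in $x$, we have $\mathbf E_X\mathbf E_g|F_X|\le\sigma$.

A maximizer $y$ does at least as well as $x$, so
$$|u(y)-u(x)|^2\le d(x,y)\le\tau|g|\,|u(y)-u(x)|.$$
Almost everywhere $\nabla_gf=\tau u(y)$. It follows that
$$\|\nabla F_x-\tau u(x)\|_2\le2\tau^2\sqrt k.\tag{11}$$

For a Lipschitz function $F$ of $g$, write $F^0=F-\mathbf EF$. For any unit vector $e$, Gaussian integration by parts, Cauchy–Schwarz and (T3) give
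$$\langle e,\mathbf E\nabla F\rangle^2=\big(\mathbf E[\langle e,g\rangle F^0]\big)^2\le\mathbf E|F^0|\cdot\mathbf E\big[\langle e,g\rangle^2|F^0|\big]\le2\sqrt3\;\mathbf E|F|\;\|\nabla F\|_2.$$

Suppose $|u(x)|\ge6\tau\sqrt k$. By (11), $|\mathbf E\nabla F_x|\ge\frac23\tau|u(x)|$ and $\|\nabla F_x\|_2\le\frac43\tau|u(x)|$. The last display then gives $\tau|u(x)|\le11\,\mathbf E_g|F_x|$. Averaging over all $x$,
$$\mathbf E|u(X)|\le6\tau\sqrt k+11\sigma/\tau.$$
Optimizing over $\tau$ yields $(\mathbf E|u|)^2\le264\sqrt k\,\sigma$.

The set $M_1=\{x:|u(x)|\le2\mathbf E|u|\}$ has measure at least $\frac12$, and $|u(x)|\le2\mathbf E|u|+\sqrt{d(x,M_1)}$ for every $x$. By Lemma A.2(c),
$$\operatorname{Var}u\le8(\mathbf E|u|)^2+2\sigma\le C\sqrt k\,\sigma.$$

For $n$ fair bits, the Efron–Stein inequality gives $\sigma\le\sqrt n/2$, so $\mathcal E_K\le D_K\le C\sqrt{nK}$. The matching lower bound is Corollary V.1(c), whose proof below does not use this theorem. ∎

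### C. Proof of Corollary V.1

Utilities are additive over charges, so trust must hold for each verdict separately. Fix a message and a charge, and let $p$ be the posterior probability that the accused belongs to party $A$. For the two types, the identity gains from convicting instead of acquitting are
$$\lambda_s\big(\Delta_O(1-p)-\Delta_Ip\big)\quad\text{and}\quad\lambda_s\big(\Delta_Op-\Delta_I(1-p)\big).$$
The accuracy gain is common to both and lies in $[-\lambda_a,\lambda_a]$.

(a) The two total gains sum to at least $\lambda_s(\Delta_O-\Delta_I)-2\lambda_a>0$. So no acquittal is believed by both types. A trusted encoder always convicts and has error $n/2$.

(b) The identity dimension is at most $K$. Both types have the same prejudice, which equals $(1-\gamma)\sum_jy_j$ up to a constant. Apply Proposition III.1(b) with $D_K\le C\sqrt{nK}$.

(c) Let $m$ be the largest odd integer at most $n/K$, so that $m\ge n/(3K)$. Give each politician a block of $m$ charges, and assign the remaining charges arbitrarily. Let a politician belong to party $A$ exactly when most charges in that block are true. This audience is balanced and has identity dimension $K$.

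The two identity gains are now $\pm\lambda_s\Delta(1-2p)$. Trust requires $\lambda_s\Delta|1-2p|\le\lambda_a$, and so $\frac14\le p\le\frac34$ after every message. Thus, in each block, the majorities of $X$ and $Y$ differ with probability at least $\frac14$. When they differ, the block contains at least $|N-m/2|$ wrong verdicts, where $N$ counts its true charges.

Each value of $N$ has probability at most $1/\sqrt m$. The possible values of $N-m/2$ lie in $\mathbb Z+\frac12$, and at most $4r$ of them lie in $[-r,r]$. Hence $\mathbf P(|N-m/2|\le\sqrt m/32)\le\frac18$. Each block therefore contributes at least $\sqrt m/256$ to the error, and the total is at least $K\sqrt m/256\ge\sqrt{nK}/450$. ∎

## REFERENCES

[1] H. Tajfel and J. C. Turner, "An integrative theory of intergroup conflict," in *The Social Psychology of Intergroup Relations*, Brooks/Cole, 1979.

[2] G. A. Akerlof and R. E. Kranton, "Economics and identity," *Quarterly Journal of Economics*, vol. 115, 2000.

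[3] J. J. Van Bavel and A. Pereira, "The partisan brain: An identity-based model of political belief," *Trends in Cognitive Sciences*, vol. 22, 2018.

[4] V. Hebbar and C. Langbort, "On the role of social identity in the market for (mis)information," arXiv:2203.16660, 2022.

[5] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[6] P. Strack and K. H. Yang, "Privacy-preserving signals," *Econometrica*, vol. 92, 2024.

[7] Z. Xu and W. Zhao, "Privacy-constrained signals," arXiv:2511.21196, 2025.

[8] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, vol. 32, 1986.

[9] L. Lovász and M. Simonovits, "Random walks in a convex body and an improved volume algorithm," *Random Structures & Algorithms*, vol. 4, 1993.

[10] M. Gromov, "Isoperimetry of waists and concentration of maps," *Geometric and Functional Analysis*, vol. 13, 2003.

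[11] B. Klartag, "Needle decompositions in Riemannian geometry," *Memoirs of the AMS*, vol. 249, 2017; arXiv:1408.6322.

[12] K. J. Ciosmak, "Optimal transport of vector measures," *Calculus of Variations and Partial Differential Equations*, vol. 60, 2021.

[13] A. Naor, "An average John theorem," *Geometry & Topology*, vol. 25, 2021.

[14] S. Arora, S. Rao and U. Vazirani, "Expander flows, geometric embeddings and graph partitioning," *Journal of the ACM*, vol. 56, 2009.

[15] A. Naor, Y. Rabani and A. Sinclair, "Quasisymmetric embeddings, the observable diameter, and expansion properties of graphs," *Journal of Functional Analysis*, vol. 227, 2005.

[16] R. T. Rockafellar and R. J.-B. Wets, "Nonanticipativity and $L^1$-martingales in stochastic optimization problems," *Mathematical Programming Study*, vol. 6, 1976.

[17] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, 2002.

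[18] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, 1989.

[19] R. Vershynin, *High-Dimensional Probability*, 1st ed., Cambridge University Press, 2018.

[20] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1317, Springer, 1988.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.
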